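# A Blurred Replica Does Not Reveal Its Original: The Sharp Threshold for Extracting Training Data from a Memorizing Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score-based generative model (SGM) run with the empirical optimal score outputs training points blurred by Gaussian noise. We ask how many outputs are needed to find the training points. For $N$ points drawn from any bounded, compactly supported density on $\mathbb R^d$, and a fixed early stopping time, there is a sharp threshold $m_*$ with
$$\log m_*\sim \tfrac1d\,(d\cdot d!\,N)^{1/d}\log N .$$
From $m_*^\alpha$ outputs with $\alpha<1$, no procedure locates more than a fraction $\alpha^d+o(1)$ of the training points, even at a precision barely finer than their spacing. From $m_*^\alpha$ outputs with $\alpha>1$, almost all of them can be located to superpolynomial precision. The constant does not depend on the target distribution. The result also gives the sharp sample complexity exponent for recovering almost all centers of a random equal-weight Gaussian mixture in fixed dimension.

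## 1 Introduction

SGMs (Ho et al., 2020; Song et al., 2021) learn the score of a noised data distribution and then reverse the noising process. Li, Chen and Li (2024) studied the exact minimizer of the training loss. They showed that it approximates the true score when the training set is large. They also showed that the resulting sampler is essentially a Gaussian kernel density estimator (KDE), so that every output is a training point plus noise. They concluded that such a model only replicates its data.

An observer, however, is not told which part of an output is the training point and which part is the noise. In the regime where the score is accurate, the blurred training points overlap heavily. This leads to the question of this paper:

*How many replicas must one see to find the originals?*

We determine the logarithm of this number, including its leading constant.

### 1.1 A toy model argument

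A heuristic count suggests the answer. With early stopping time $\delta$, the blur has variance of order $\delta$. Estimating a moment of degree $L$ through this blur costs about $(\delta L)^L$ samples. There are about $L^d/d!$ moments of degree at most $L$, and the training set has $dN$ unknown coordinates. Equating the two gives
$$L_*=(d\cdot d!\,N)^{1/d},\qquad m_*=(\delta L_*)^{L_*}. \tag{1}$$

The count proves neither direction. An underdetermined real polynomial system can still confine its unknowns to a tiny set, as $\|y\|^2=\epsilon$ does. An overdetermined system can have distant approximate solutions. Both possibilities must be excluded for a typical training set, while the degree and the number of unknowns grow together.

### 1.2 Contributions

We prove that (1) is the threshold.

- **Below it** (Theorem 3.2), $m_*^\alpha$ outputs reveal at most a fraction $\alpha^d+o(1)$ of the training points. Moreover, there is a second i.i.d. training set that shares at most this fraction with the first and yields indistinguishable outputs.
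- **Above it** (Theorem 4.2), all but $o(N)$ training points can be found to within $\exp(-N^{1/d})$, without knowing the target distribution.

**Notations.** The dimension $d\ge1$ is fixed, and limits are taken as $N\to\infty$. The target is $p_*$, the training set is $y=(y_1,\dots,y_N)\sim p_*^{\otimes N}$, and $n=dN$. Constants $c,C>0$ may depend on all fixed parameters and may change from line to line.

### 1.3 Literature review

Three lines of work are relevant.

**Memorization in SGMs.** Carlini et al. (2023) extracted training images from diffusion models. Gu et al. (2023) and Li, Chen and Li (2024) analyzed replication by the empirical optimal score. Biroli et al. (2024) located the time at which its trajectories collapse onto single training points, and Merger and Goldt (2026) related memorization to local data coverage. For language models, Cooper et al. (2026) argued that extractability should be measured against a sampling budget. We compute that budget for the empirical optimal score, allowing arbitrary processing of the outputs.

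**Learning Gaussian mixtures.** Moitra and Valiant (2010) proved exponential worst-case lower bounds. The closest result for random centers in fixed dimension is by Anderson et al. (2014). Among $k^2$ uniform points, they find two disjoint subsets carrying suitably weighted mixtures at $L^1$ distance at most $\exp(-c(k/\log k)^{1/d})$. The subsets and weights are selected, so this does not treat the equal-weight mixture of a typical sample.

Qiao et al. (2022), following Hardt and Price (2015), use a parameter count and the Borsuk–Ulam theorem to construct hard equal-weight pairs. They also learn $\Delta$-separated centers from $\mathrm{poly}(N)\exp(\widetilde O(\Delta^{-2}))$ samples. For $N$ centers in a bounded set, this exponent is at least of order $N^{2/d}$.

Regev and Vijayaraghavan (2017) and Romanov et al. (2022) study random centers in growing dimension. Hundrieser et al. (2025) obtain sharp rates for a fixed number of equally weighted centers. Our passage between samples and moments follows Wu and Yang (2020).

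**Identifiability from moments.** Generic identifiability from exact moments is well developed (Alexander and Hirschowitz, 1995; Chiantini and Ciliberto, 2002; Chiantini et al., 2017). Our upper bound borrows from this theory the comparison of tangent spaces, which goes back to Terracini, and the use of second derivatives to control tangencies. Those theorems do not provide the noise tolerance needed here. Our lower bound uses the method of bounding volumes by counting solutions of polynomial systems (see Yomdin and Comte, 2004).

To our knowledge, matching bounds with the constant in (1) were not known.

## 2 The Memorizing SGM

### 2.1 The model and the extraction problem

Put $\mu(t)=e^{-t}$ and $\sigma(t)^2=1-e^{-2t}$. The empirical optimal score is the score of the Ornstein–Uhlenbeck process started from the empirical measure. Start the reverse SDE from the time-$T$ law of this process, and stop it at forward time $\delta$. Its output has law
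$$\mathsf q_y=\frac1N\sum_{i=1}^N\mathcal N\big(\mu(\delta)y_i,\ \sigma(\delta)^2I\big).$$
Starting from a standard Gaussian changes this law by $O(e^{-T})$ in total variation (Li, Chen and Li, 2024, Proposition 4.2). Our theorems on $m$ outputs therefore also cover that initialization when $me^{-T}\to0$.

**Assumption 2.1.** The target $p_*$ has a bounded density supported in the ball of radius $R$ about the origin.

**Assumption 2.2.** The stopping time $\delta=\delta_N\in(0,1]$ satisfies $\delta N^{1/d}\to\infty$.

This includes fixed $\delta$. It also includes $\delta\gtrsim1/\log N$, the range in which Theorem 3.1 of Li, Chen and Li certifies an accurate score for compactly supported targets.

An *extractor* is a measurable, possibly randomized, map from $m$ independent samples of $\mathsf q_y$ to a list $\hat y$ of $N$ points. Its success at precision $r$ is
$$\mathrm{Hit}_r(y,\hat y)=\frac1N\,\#\{i:\ \min_j\|y_i-\hat y_j\|\le r\}.$$
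A fixed grid achieves $\mathrm{Hit}_r=1$ with $r=CN^{-1/d}$, so only finer precisions are of interest.

### 2.2 From samples to moments

Divide the training points by $R$ and the outputs by $R\mu(\delta)$. Then $y_i\in\Omega=[-1,1]^d$, and an output is $y_i+hZ$, where $i$ is uniform, $Z$ is standard Gaussian and $h^2\asymp\delta$. All lemmas, propositions and proofs use this normalization. Define
$$\Phi(x)=(x^\nu)_{|\nu|\le L},\qquad F(y)=\sum_i\Phi(y_i),\qquad M=\binom{L+d}{d}-1 .$$
For a fixed $\beta>0$ we take $L=\lceil\beta L_*\rceil$. The number of nonconstant moments is then $M=(\beta^d+o(1))n$.

**Lemma 2.3.** Uniformly over $y,y'\in\Omega^N$:

(a) There is an estimator based on $m$ outputs with $\mathbb E\|\hat F-F(y)\|^2\le m_*^{\beta+o(1)}/m$.

(b) If $F(y)=F(y')$, then $\mathrm{TV}(\mathsf q_y^{\otimes m},\mathsf q_{y'}^{\otimes m})^2\le m\,m_*^{-\beta+o(1)}$.

The proof is in Appendix A. It remains to decide what $F(y)$ reveals about $y$.

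## 3 Too few samples: a second training set

Even exact moments locate at most about $M/d$ points.

**Proposition 3.1.** Suppose Assumption 2.1 holds. Fix $0<\beta<1$, $\gamma>\beta^d$ and $a>1/d$. Uniformly over randomized functions $\hat y$ of $F(y)$,
$$\mathbb P\big(\mathrm{Hit}_{N^{-a}}(y,\hat y)\ge\gamma\big)\to0 .$$

*Sketch of proof.* By the coarea formula, the success probability is controlled by the volume of the image of $F$ and the volume of a fiber near the proposed list. Bézout's theorem bounds both. Permutation symmetry saves a factor $N!$, which cancels the Bézout numbers up to $e^{o(N\log N)}$. Each located coordinate beyond the first $M$ then costs a factor $N^{-c}$. The full proof is in Appendix C.

**Theorem 3.2 (Extraction fails below the threshold).** Suppose Assumptions 2.1 and 2.2 hold. Fix $0<\alpha<1$, $\gamma>\alpha^d$ and $a>1/d$, and let $m\le m_*^\alpha$.

- Every extractor, even one that knows $p_*$, satisfies $\mathbb P(\mathrm{Hit}_{N^{-a}}(y,\hat y)\ge\gamma)\to0$.
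- One can couple $y$ with $y'\sim p_*^{\otimes N}$ so that $\mathbb P(\mathrm{Hit}_{N^{-a}}(y,y')\ge\gamma)\to0$, while $\mathrm{TV}(\mathsf q_y^{\otimes m},\mathsf q_{y'}^{\otimes m})\to0$ uniformly.

*Proof.* A slight decrease of $a$ absorbs the rescaling by $R$. Choose $\beta\in(\alpha,1)$ with $\beta^d<\gamma$. Draw $y'$ afresh from the conditional law of $y$ given $F(y)$. Then $y'\sim p_*^{\otimes N}$ and $F(y')=F(y)$, and $y'$ is a randomized function of $F(y)$. Proposition 3.1 and Lemma 2.3(b) give the second statement.

Now feed the extractor samples of $\mathsf q_{y'}$ in place of $\mathsf q_y$. Its probability of success against $y$ changes by $o(1)$. Its list becomes a randomized function of $F(y)$, so Proposition 3.1 applies again. ∎

**Remark 3.3.**

(a) If $\log m=o(\log m_*)$, only $o(N)$ training points can be located. This includes every budget polynomial in $N$.

(b) By the second statement, an entire batch of replicas of $y$ can be coupled to equal, with high probability, a batch of replicas of $y'$.

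## 4 Enough samples: extraction of the training set

Once there are slightly more moments than unknowns, approximate moments determine almost the whole training set.

**Proposition 4.1.** Fix $\beta>1$. Let $\omega\to\infty$ with $\omega\le\log N$, and put $\rho=e^{-\omega L}$ and $\eta=\rho^\omega$. There are sets $\mathcal G\subset\Omega^N$, not depending on $p_*$, with the following properties.

- Under Assumption 2.1, $\mathbb P(y\in\mathcal G)\to1$.
- If $y,y'\in\mathcal G$ and $\|F(y)-F(y')\|\le\eta$, then $\mathrm{Hit}_\rho(y',y)\ge1-\omega^{-1/2}$.

*Sketch of proof.* If many points of $y'$ are far from $y$, the tangent spaces of the image of $F$ at these two configurations differ in many directions. Approximate equality of moments then confines $y'$ to a set so thin that a union bound over a coarse description of $y$ succeeds. The full proof is in Appendix D.

**Theorem 4.2 (Extraction succeeds above the threshold).** Suppose Assumptions 2.1 and 2.2 hold. Fix $\alpha>1$ and let $m\ge m_*^\alpha$. There is an extractor, not depending on $p_*$ except through $R$, such that
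$$\mathrm{Hit}_{\exp(-N^{1/d})}(y,\hat y)\to1\quad\text{in probability.}$$

*Proof.* Take $1<\beta<\alpha$ and $\omega=(\log(\delta L_*))^{1/3}$. Then $\eta=e^{-\omega^2L}=m_*^{-o(1)}$. By Lemma 2.3(a) and Proposition 4.1, with probability tending to one we have $y\in\mathcal G$ and $\|\hat F-F(y)\|<\eta/2$.

Enumerate a countable dense subset of $\mathcal G$. Let $\hat y$ be its first element with $\|F(\hat y)-\hat F\|<\eta/2$, or an arbitrary fixed list if there is none. On the event above such an element exists, and $\|F(\hat y)-F(y)\|<\eta$. Hence $\mathrm{Hit}_\rho(y,\hat y)\ge1-\omega^{-1/2}$. In the original units the precision is $R\rho$, which is at most $\exp(-N^{1/d})$ for large $N$. ∎

## 5 Discussion and Conclusion

Every output of the memorizing SGM is a blurred training point. Yet in fixed dimension and at a fixed stopping time, finding a positive fraction of the training points takes $\exp(\Theta(N^{1/d}\log N))$ outputs. Almost complete extraction becomes possible when the resolved moments outnumber the unknown coordinates.

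The results have limits. The extractor is not claimed to be efficient, and it may miss $o(N)$ points. We do not show that the fraction $\alpha^d$ is attained. Unbounded targets and stopping times $\delta=O(N^{-1/d})$ are not covered. Neither is growing dimension, where blurred points can be well separated and much easier to extract.

## Broader Impact

Theorem 3.2 concerns reconstruction from samples alone. It is not a differential privacy guarantee, and it does not protect a model whose score function is released.

## Appendix A. Notations, tools and moment estimates

Throughout, $N$ is large and $L\asymp N^{1/d}$. We identify the space $\mathcal P_L$ of real polynomials of degree at most $L$ with coefficient vectors under the Euclidean norm, so that $f(x)=\langle f,\Phi(x)\rangle$. The derivatives of $\Phi$ of order at most three are bounded by $N^C$ on $\Omega$. The density of $y$ is at most $C^N$. The *$j$-jet* of a function at a point is the vector of its derivatives of order at most $j$ there.

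Besides Sard's theorem and the area and coarea formulas, we use three standard results.

**Remez inequality** (Brudnyi and Ganzburg, 1973). Let $P$ be a real polynomial of degree at most $D$ on $\mathbb R^j$, and let $E\subset[-1,1]^j$ be measurable. Then
$$\sup_{[-1,1]^j}|P|\le(4j2^j/\mathrm{vol}\,E)^D\sup_E|P|.$$
By Markov's coefficient bound in each variable, every coefficient of $P$ is at most $3^{jD}\sup_{[-1,1]^j}|P|$ in modulus. So if some coefficient has modulus at least $A$, then
$$\mathrm{vol}\{x\in[-1,1]^j:\ |P(x)|\le A\,3^{-jD}t^D\}\le4j2^jt. \tag{2}$$

**Bézout bounds** (see Morgan and Sommese, 1987). The number of isolated complex solutions of a square polynomial system is at most the product of the degrees. More generally, split the variables into groups of sizes $k_i$, and suppose equation $j$ has degree at most $d_{ji}$ in group $i$. Then the number is at most the coefficient of $\prod_i\zeta_i^{k_i}$ in $\prod_j\sum_id_{ji}\zeta_i$. A real solution with invertible Jacobian is an isolated complex solution.

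**Jackson's theorem** (Bagby et al., 2002). Let $\psi$ be a $C^j$ function supported in $[-2,2]^d$. Some polynomial of degree at most $D$ is within $C_jD^{1-j}\|\psi\|_{C^j}$ of $\psi$ in $C^1(\Omega)$.

**Proof of Lemma 2.3.** Assumption 2.2 gives $h^2L\to\infty$, $(h^2L)^L=m_*^{\beta+o(1)}$ and $N^CC^L=m_*^{o(1)}$. Let $H_\nu$ be the probabilists' Hermite polynomials.

(a) For $x\in\Omega$,
$$h^{|\nu|}H_\nu(x/h+Z)=\sum_{\kappa\le\nu}\binom\nu\kappa x^{\nu-\kappa}h^{|\kappa|}H_\kappa(Z).$$
This has mean $x^\nu$. Its second moment is at most $\sum_\kappa\binom\nu\kappa^2h^{2|\kappa|}\kappa!\le4^L(h^2L)^L$. Average over the outputs and multiply by $N$.

(b) The two configurations have the same mean. Translate it to zero, so that all points lie in $[-2,2]^d$. Let $\varphi$ be the density of $\mathcal N(0,h^2I)$. Jensen's inequality gives $\mathsf q_{y'}\ge e^{-2d/h^2}\varphi$. Also
$$\frac{\varphi(\xi-x)}{\varphi(\xi)}=\sum_\nu \frac{H_\nu(\xi/h)\,x^\nu}{h^{|\nu|}\nu!}.$$
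Moments of degree at most $L$ cancel, so orthogonality gives
$$\chi^2(\mathsf q_y\|\mathsf q_{y'})\le4e^{2d/h^2}\sum_{j>L}\frac{(4d/h^2)^j}{j!}\le\Big(\frac C{h^2L}\Big)^L .$$
Conclude by Pinsker's inequality and additivity of the KL divergence. ∎

## Appendix B. Derivatives at random points

Put $s=\binom{d+2}2$. With $\omega$ and $\rho$ as in Proposition 4.1, call a family of vectors $(w_j)$ *stable* if $\|\sum_j c_jw_j\|\ge\rho\|c\|$ for all coefficient vectors $c$. Subfamilies of stable families are stable.

**Lemma B.1.** Fix $\epsilon>0$. Assign to each $i\le N$ a deterministic, possibly empty, set $\mathcal K_i$ of multi-indices of order at most two, with $\sum_i|\mathcal K_i|\le\dim\mathcal P_L-\epsilon L^d$. With probability at least $1-4^{-N}$, the family $\{\partial^\kappa\Phi(y_i):\kappa\in\mathcal K_i\}$ becomes stable after deleting the vectors of at most $CN/\omega$ points. The same holds, with the same $\rho$, for any degree comparable to $L$.

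*Proof.* Reveal the points in order. Let $V_i$ be the orthogonal complement of the vectors attached to $y_1,\dots,y_{i-1}$, so that $\dim V_i\ge\epsilon L^d$. Let $W_i$ be the determinant that Lemma B.2 below provides for $V_i$.

Project the $s$ vectors $\partial^\kappa\Phi(y_i)$, $|\kappa|\le2$, onto $V_i$, and let $\lambda_i$ be the least singular value of the resulting matrix. Then $|W_i(y_i)|\le N^C\lambda_i$. By (2), the variable $Z_i=L^{-1}\log^+(1/\lambda_i)$ satisfies
$$\mathbb P(Z_i>t\mid y_1,\dots,y_{i-1})\le Ce^{-ct}.$$
A Chernoff bound gives $\sum_i Z_i\le CN$ with probability at least $1-4^{-N}$. Point $i$ multiplies the volume spanned by the family by at least $\min(1,\lambda_i)^s$. The total volume is therefore at least $e^{-CNL}$.

If the current family is not stable, one of its vectors is within $N^C\rho$ of the span of the others. Delete all vectors of the corresponding point. This multiplies the volume by at least $N^{-C}\rho^{-1}\ge e^{\omega L/2}$. Every subfamily has volume at most $N^{CN}\le e^{CNL}$, so there are at most $CN/\omega$ deletions. ∎

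**Lemma B.2.** Fix $\epsilon>0$. For large $L$, every subspace $V\subset\mathcal P_L$ with $\dim V\ge\epsilon L^d$ contains $f_1,\dots,f_s$ of norm at most one such that the polynomial
$$W=\det(\partial^\kappa f_j)_{|\kappa|\le2,\ j\le s}$$
has a coefficient of modulus at least $e^{-L}$.

*Proof.* Suppose there are counterexamples with $L\to\infty$. Fix a large odd integer $p$. In Steps 1 and 3, constants depend only on $d$ and $\epsilon$.

*Step 1: many independent jets at one point.* Let $P$ be the orthogonal projection onto $V$. Let $Q$ be the orthogonal projection onto the vectors $(q(\nu/L))_{|\nu|\le L}$ with $\deg q\le dp$.

With $T_p$ the Chebyshev polynomial, put $q_0(t)=T_p(t)/(pt)$. Then $|q_0(0)|=1$ and $|q_0(t)|\le\min(1,1/(p|t|))$ on $[-1,1]$. Testing against $q(t)=\prod_lq_0(t_l-\nu_l/L)$ gives $Q_{\nu\nu}\ge c(p/L)^d$ for every $\nu$.

Let $U_\theta=\mathrm{diag}(e^{\mathrm i\nu\cdot\theta})$. The average of $\|QU_\theta P\|_{\mathrm{HS}}^2$ over $\theta\in[0,2\pi]^d$ is
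$$\sum_\nu Q_{\nu\nu}P_{\nu\nu}\ge cp^d.$$
The matrix $QU_\theta P$ has norm at most one and rank at most $Cp^d$. So for some $\theta$ it has at least $t=\lceil cp^d\rceil$ singular values that are at least $c$. Let $f_1,\dots,f_t\in V\otimes\mathbb C$ be corresponding orthonormal right singular vectors.

*Step 2: a limit.* Define
$$g_j(z)=L^{-d/2}f_j\big(e^{\mathrm i\theta_1+z_1/L},\dots,e^{\mathrm i\theta_d+z_d/L}\big).$$
By Cauchy–Schwarz, $|g_j(z)|\le Ce^{\|z\|_\infty}$. Along a subsequence, the $g_j$ converge locally uniformly to entire functions $\bar g_j$.

Let $f$ be a unit combination of the $f_j$, and let $g$ be the same combination of the $g_j$. Then
$$q(\partial)g(0)=L^{-d/2}\sum_\nu(U_\theta f)_\nu\,q(\nu/L).$$
By Step 1, this has modulus at least $c$ for some $q$ of degree at most $dp$ with $L^{-d}\sum_\nu|q(\nu/L)|^2=1$. The coefficients of such $q$ are bounded as $L\to\infty$, because these sums converge to the squared $L^2$ norm on a simplex. Hence the $dp$-jets of the $\bar g_j$ are linearly independent at $0$, and so at all nearby points.

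*Step 3: the 2-jets span somewhere.* Suppose the matrix $(\partial^\kappa\bar g_j)_{|\kappa|\le2,\,j\le t}$ has rank less than $s$ everywhere. Its rows are then dependent over the fraction field of the entire functions. Clearing denominators gives a nonzero differential operator $E$ of order at most two, with entire coefficients, that annihilates every $\bar g_j$.

Choose $z$ near $0$ where the principal symbol of $E$ is nonzero. The conditions $\partial^\kappa(Eg)(z)=0$, $|\kappa|\le dp-2$, are independent conditions on the $dp$-jet of $g$, because principal symbols multiply. Thus
$$cp^d\le t\le\binom{dp+d}d-\binom{dp-2+d}d\le Cp^{d-1},$$
which is false for large $p$.

*Step 4: conclusion.* Some $s$ of the $\bar g_j$ therefore have a nonzero 2-jet determinant at some point $z$. By convergence and the chain rule, the determinant $W$ of the corresponding $f_j$ is bounded away from zero at $(e^{\mathrm i\theta_l+z_l/L})_l$. It has $O(L^d)$ monomials, each bounded at that point. So one of its coefficients has modulus at least $cL^{-d}$.

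By multilinearity, we can replace each $f_j$ by its real or imaginary part at the cost of a factor $2^{-s}$. This contradicts the choice of counterexamples. ∎

## Appendix C. Too few moments

In this appendix $\beta<1$. We drop the constant coordinate of $F$, so that $F:\mathbb R^n\to\mathbb R^M$. Let $J_S$ be the $M\times M$ minors of $DF$, and let $J=(\sum_SJ_S^2)^{1/2}$. Put
$$r=N^{-a},\qquad K=\lceil N^{1/d}\log^2N\rceil,\qquad\ell=2/K,$$
and divide $\Omega^N$ into closed grid cubes of side $\ell$.

Call $y_i$ *isolated* if all other training points are farther than $8d\ell$ from it. Call $y$ *typical* if:

1. all but at most $N/\log N$ of its points are isolated;
2. $\max_{\|v\|_\infty\le\ell}J(y+v)\le e^NJ(y)$;
3. $|\log J(y)|\le N^5$.

**Proof of Proposition 3.1.** By conditioning on its randomness, we may take the list to be a deterministic function of $F(y)$. We may also assume $\gamma\le1$. Put $k=\lceil(\beta^d+\gamma)N/2\rceil$, so that $dk-M\ge cN$.

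By Lemma C.1 it suffices to consider typical $y$. For an integer $t$, let $\mathcal T_t$ be the set of typical $y$ with $e^t\le J(y)<e^{t+1}$. This set is invariant under permutations of the points.

A grid cube $Q$ meeting $\mathcal T_t$ has $\max_QJ\le e^{t+1+N}$. It is fixed by at most $\lfloor N/\log N\rfloor!\le e^N$ permutations, and all its permuted copies have the same image under $F$. Lemma C.2 therefore gives
$$\mathrm{vol}\,F(\mathcal T_t)\le C^Ne^tK^{n-M}/N!. \tag{3}$$

Suppose $y$ is typical and $\mathrm{Hit}_r\ge\gamma$. Then $k$ isolated points lie within $r$ of $k$ list entries, and those entries are pairwise farther apart than $6\ell$. There are at most $4^N$ choices of the two index sets. By Lemma C.3, for almost every $z$ these configurations occupy $(n-M)$-dimensional measure at most $C^NL^MN^{-cN}$ in the fiber $F^{-1}(z)$.

The coarea formula and (3) now give
$$\mathbb P(y\in\mathcal T_t,\ \mathrm{Hit}_r\ge\gamma)\le C^Ne^{-t}\,\mathrm{vol}\,F(\mathcal T_t)\,L^MN^{-cN}\le C^N\frac{K^{n}}{N!}N^{-cN}.$$
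Since $K^n/N!\le C^N(\log N)^{2n}$, the sum over the $O(N^5)$ values of $t$ tends to zero. ∎

**Lemma C.1.** We have $J\not\equiv0$, and $y$ is typical with probability tending to one.

*Proof.* The expected fraction of non-isolated points is $O(N\ell^d)=O(\log^{-2}N)$. Markov's inequality gives condition 1.

To see that $J\not\equiv0$, choose points one at a time. Let $V\subset\mathcal P_L$ consist of the polynomials whose gradient vanishes at the points chosen so far. While $\dim V\ge\epsilon L^d$, Lemma B.2 provides a point that lowers $\dim V$ by $d$. Afterwards we can lower it by at least one per point, until only constants remain. For small fixed $\epsilon$, this uses at most $M/d+\epsilon L^d+1\le N$ points. So $DF$ has rank $M$ somewhere.

Some $J_S$ is therefore a nonzero integer polynomial of degree at most $nL$. Apply (2) with $j=n$ and $t=e^{-N^2}$. This gives $J\ge e^{-N^5}$ outside probability $C^Ne^{-N^2}$. Since also $J\le N^{CN}$, condition 3 follows.

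For condition 2, let $J^{(j)}(y)$ be the maximum of $J(y+v)$ over all $v$ with $\|v\|_\infty\le\ell$ that are supported on the first $j$ scalar coordinates. Regard $\log J^{(j-1)}$ as a function $\phi(t)$ of the $j$-th coordinate, extended to complex $t$ using $\sum_S|J_S|^2$.

For almost all values of the other coordinates, $\phi$ is subharmonic, is not identically $-\infty$, and satisfies $\phi(t)\le dL\log^+|t|+O(1)$. Its Riesz measure $\varrho$ thus has mass at most $dL$. Wherever $\phi(t)$ is finite, the Riesz representation gives, for $|v|\le\ell$,
$$\phi(t+v)-\phi(t)=\int\log\frac{|t+v-w|}{|t-w|}\,d\varrho(w)\le\int\log\Big(1+\frac\ell{|t-w|}\Big)d\varrho(w).$$
The integral of the right side over $t\in[-1,1]$ is at most $CL\ell\log(1/\ell)$. Bounding the density of the one training point concerned by a constant, we obtain
$$\mathbb E\log\big(J^{(j)}/J^{(j-1)}\big)\le CL\ell\log(1/\ell)\le C/\log N .$$
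Sum over $j\le n$ and apply Markov's inequality. ∎

**Lemma C.2.** Summing over all grid cubes,
$$\sum_Q\frac{\mathrm{vol}\,F(Q)}{\max_QJ}\le C^NK^{n-M}.$$

*Proof.* A *grid plane* $H$ leaves a set $I\subset[n]$ of scalar coordinates free and fixes the others at grid values. For $\xi\in\mathbb R^n$, put
$$\Sigma_H=\{(y,\lambda)\in H\times\mathbb R^M:\ \partial_j\langle\lambda,F\rangle(y)=\xi_j\text{ for all }j\in I\}.$$
By Sard's theorem we can choose $\xi$ so that all these systems are regular. Each $\Sigma_H$ is then an $M$-dimensional manifold, possibly empty.

Almost every $z\in F(Q)$ is a regular value of $F$ on every grid plane. For such $z$, minimize $\langle\xi,y\rangle$ over $Q\cap F^{-1}(z)$. A minimizer lies in the relative interior of a face of $Q$. The plane $H$ of that face has $|I|\ge M$, and the Lagrange condition puts $(y,\lambda)$ in $\Sigma_H$ for some $\lambda$. Since $dF_1\wedge\dots\wedge dF_M=\sum_SJ_S\,dy_S$, the area formula gives
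$$\frac{\mathrm{vol}\,F(Q)}{\max_QJ}\le\sum_H\ \sum_{S\subset I,\,|S|=M}\ \int_{\Sigma_H\cap\{y\in Q\}}|dy_S| .$$

For almost every value of $y_S$, all solutions of the remaining square system have invertible Jacobian. Group its unknowns into $\lambda$ and the remaining free coordinates of each point. Equation $j$ is linear in $\lambda$ and involves only the point $i(j)$ that owns coordinate $j$, with degree at most $L$. The Bézout bound is a coefficient of $\prod_{j\in I}(\zeta_0+L\zeta_{i(j)})$ in which $\zeta_0$ has exponent $M$. It is at most $2^nL^{|I|-M}$.

Hence $\int_{\Sigma_H\cap\{y\in\Omega^N\}}|dy_S|\le4^nL^{|I|-M}$. There are at most $4^n$ pairs $(I,S)$, and $(K+1)^{n-|I|}$ planes for each $I$. Each point belongs to at most $2^n$ cubes. Summing and using $L\le K$ proves the lemma. ∎

**Lemma C.3.** Let $dk\ge M$, and let $x_1,\dots,x_k$ be pairwise farther apart than $6\ell$. Let $\mathcal U$ be the set of $y\in\Omega^N$ whose first $k$ points lie, in some order, within $r$ of $x_1,\dots,x_k$. For every regular value $z$ of $F$,
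$$\mathcal H^{n-M}\big(\mathcal U\cap F^{-1}(z)\big)\le C^NL^MN^{-c(dk-M)} .$$

*Proof.* We may assume $\mathcal U$ is nonempty. Fix $a'\in(1/d,a)$ and put $L_1=\lceil N^{a'}\rceil$.

For each $j$, take a smooth map that equals $x-x_j$ on $B(x_j,\ell)$, vanishes outside $B(x_j,2\ell)$, and has $C^p$ norm at most $C_p\ell^{1-p}$. We have $\ell L_1\ge N^c$. So Jackson's theorem, with $p$ large and fixed, gives a polynomial map $\psi_j$ of degree at most $L_1$ that is within $r/N^2$ of it in $C^1(\Omega)$.

Define $\Psi:(\mathbb R^d)^N\to(\mathbb R^d)^N$ by
$$\Psi_j(y)=\sum_{i\le k}\psi_j(y_i)\quad(j\le k),\qquad\Psi_j(y)=y_j\quad(j>k).$$
On $\mathcal U$ we have $\|\Psi_j\|\le2r$ for $j\le k$, and $D\Psi$ is within $1/2$ of a permutation matrix in operator norm. Therefore
$$\mathcal H^{n-M}\big(\mathcal U\cap F^{-1}(z)\big)\le2^n\sum_{|S|=n-M}\int\#\{y\in\mathcal U:\ F(y)=z,\ \Psi_S(y)=u\}\,du .$$

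Let $t$ be the number of elements of $S$ among the first $dk$ scalar coordinates, so that $t\ge dk-M$. By Sard's and Bézout's theorems, the integrand is at most $L^ML_1^t$ for almost every $u$. It is supported on a set of volume at most $2^n(4r)^t$. Since $4rL_1\le N^{-c}$, the lemma follows. ∎

## Appendix D. Enough moments

In this appendix $\beta>1$, and we set
$$k=\lceil N\omega^{-1/2}\rceil,\qquad k_0=\lfloor N\omega^{-3/4}\rfloor,\qquad\tau=\eta^{1/4}.$$
Thus $N/\omega\ll k_0\ll k\ll N$. For any fixed $C,c>0$ and large $N$, we have $N^C\le\rho^{-c}$ and $\rho^{-C}\le\tau^{-c}$. For a tuple $x$ of points, write $F(x)=\sum_l\Phi(x_l)$ and $G(x)=DF(x)$.

Fix an integer $b$ with $d+s/b<d\beta^d$. Split $[N]$ into $b$ blocks of size at most $\lceil N/b\rceil$. Let $\Phi'$ be the monomial map of degree $L'=\lfloor L/3\rfloor-1$. We use three definitions.

- A *core* of $y$ is a set $I\subset[N]$ with $|I^c|\le k_0$ such that the following holds for each block. The first derivatives of $\Phi$ at all points of $I$, together with its second derivatives at the points of $I$ in that block, form a stable family.
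- We call $y$ *regular* if it has a core, and every $B\subset[N]$ with $|B|\le4bk$ has a subset $B'$ with $|B\setminus B'|\le k_0$ for which $\{\partial^\kappa\Phi'(y_i):|\kappa|\le1,\ i\in B'\}$ is stable.
- We say $y$ has *sparse relations* if the following holds for every core $I$, every $x\in\Omega^k$ and every $u$ with $\|u\|\le1$. Whenever $\|G(x)u-G(y_I)v\|\le\tau$, fewer than $4bk$ of the vectors $v_i\in\mathbb R^d$ have norm greater than $\tau^{1/4}$.

All events below are semialgebraic, and hence measurable.

**Proof of Proposition 4.1.** Let $\mathcal G_0$ be the set of regular configurations with sparse relations. Apply Lemma B.1 to each block, and to each set $B$ in degree $L'$. This shows that $y$ is regular outside probability $(b+2^N)4^{-N}$. Together with Lemma D.1, it gives $\mathbb P(\mathcal G_0)\to1$.

Call $y'\in\mathcal G_0$ *bad* if there is a witness $y\in\mathcal G_0$ such that $\|F(y)-F(y')\|\le\eta$ and $k$ points of $y'$ are farther than $\rho$ from all points of $y$. Let $\mathcal G$ be $\mathcal G_0$ with the bad configurations removed. It remains to show that these have probability tending to zero.

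Label a bad configuration by:

- the index set $X$ of the $k$ far points;
- a core $I$ of the witness;
- a grid cube of side $\rho^2$ containing $y_I$;
- a grid cube of side $\eta$ containing $y_{I^c}$.

The number of labels is at most $C^N\rho^{-2n}\eta^{-dk_0}=\eta^{-o(k)}$.

Fix a label, the points $y'_{X^c}$, and a cube $Q$ of side $\sqrt\eta$ for $x=y'_X$. Suppose $x,\tilde x\in Q$ both give bad configurations with this label, with witnesses $y,\tilde y$. Then
$$\big\|[F(\tilde x)-F(x)]-[F(\tilde y_I)-F(y_I)]\big\|\le N^C\eta. \tag{4}$$
Put $\Delta=\tilde y_I-y_I$. Stability and $\|\Delta\|\le\sqrt n\rho^2$ give
$$\|F(\tilde y_I)-F(y_I)\|\ge\rho\|\Delta\|-N^C\|\Delta\|^2\ge\rho\|\Delta\|/2 .$$
By (4), it follows that $\|\Delta\|\le N^C\sqrt\eta/\rho$.

Let $\Pi$ be the projection onto the orthogonal complement of the range of $G(y_I)$. Expanding (4) to first order and applying $\Pi$ gives
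$$\|\Pi G(x)(\tilde x-x)\|\le\eta\rho^{-3}.$$
Keep $x$ and $y$ fixed. By Lemma D.2, the vector $\tilde x-x$ has components of size at most $\eta\rho^{-3}/\tau\le\eta^{2/3}$ in at least $dk/2$ fixed orthonormal directions. Its other components are at most $\sqrt{dk\eta}$. The possible $\tilde x$ therefore fill at most a fraction $N^{Ck}\eta^{dk/12}$ of $Q$.

Sum over $Q$, integrate over $y'_{X^c}$, and sum over the labels. The probability of being bad is at most $\eta^{dk/12-o(k)}$, which tends to zero. ∎

**Lemma D.1.** With probability tending to one, $y$ has sparse relations.

*Proof.* Rounding $(x,u)$ to a grid of mesh $\tau\rho$ changes $G(x)u$ by at most $\tau$. This leaves at most $(C/(\tau\rho))^{2dk}$ possible vectors $w$.

If the property fails, there are such a $w$, a core $I$, a set $B\subset I$ of $4k$ indices within one block, and a vector $v$, such that
$$\|w-G(y_I)v\|\le2\tau,\qquad\|v_i\|>\tau^{1/4}\quad(i\in B).$$
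Fix $w$, $I$, $B$ and $y_{B^c}$. Consider two solutions $(y,v)$ and $(\tilde y,\tilde v)$ with $y_B$ and $\tilde y_B$ in the same cube of side $\rho^2$. Put $\Delta_i=\tilde y_i-y_i$ and $A=\max_{i\in B}\|\tilde v_i\|\|\Delta_i\|$. Taylor's formula gives
$$\Big\|G(y_I)(\tilde v-v)+\sum_{i\in B}D^2\Phi(y_i)[\tilde v_i,\Delta_i]\Big\|\le4\tau+N^C\rho^2A .$$

The coefficients of the second derivatives at $y_i$ are those of the quadratic polynomial $\xi\mapsto\langle\tilde v_i,\xi\rangle\langle\Delta_i,\xi\rangle$. Their norm is at least $c\|\tilde v_i\|\|\Delta_i\|$. Since $I$ is a core, the left side above is at least $c\rho A$. Hence $A\le C\tau/\rho$, and so $\|\Delta_i\|\le\tau^{2/3}$ for all $i\in B$.

The admissible $y_B$ therefore have volume at most $(C\tau^{2/3}/\rho^2)^{4dk}$. A union bound over $w$, $I$ and $B$ bounds the failure probability by $C^N\rho^{-10dk}\tau^{2dk/3}$, which tends to zero. ∎

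**Lemma D.2.** Let $y\in\mathcal G_0$ have core $I$, and let $\Pi$ be the projection onto the orthogonal complement of the range of $G(y_I)$. Let $x$ consist of $k$ points of a regular configuration, each farther than $\rho$ from all points of $y$. Then at least $dk/2$ singular values of $\Pi G(x)$ exceed $\tau$.

*Proof.* Suppose not. Then there are a subspace $U$ with $\dim U\ge dk/2$ and a linear map $u\mapsto v(u)$ such that
$$\|G(x)u-G(y_I)v(u)\|\le\tau\|u\|\qquad(u\in U). \tag{5}$$
Let $B$ be the set of $i\in I$ for which the map $u\mapsto v_i(u)$ has norm greater than $\tau^{1/5}$.

For a uniformly random unit vector $u\in U$ and each $i\in B$, the probability that $\|v_i(u)\|<N^{-2}\tau^{1/5}$ is at most $CN^{-3/2}$. So some unit $u$ has $\|v_i(u)\|>\tau^{1/4}$ for all $i\in B$. Since $y$ has sparse relations, $|B|<4bk$.

By regularity, we can delete at most $k_0$ indices from each of $B$ and $[k]$ to obtain sets $B'$ and $X'$ on each of which the values and first derivatives of $\Phi'$ are stable. On either set, any prescribed values and gradients are attained by a polynomial in $\mathcal P_{L'}$ whose norm is at most $\rho^{-1}$ times the norm of the data.

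Since $2dk_0<\dim U$, there is a unit $u\in U$ with $u_j=0$ for $j\notin X'$ and $v_i(u)=0$ for $i\in B\setminus B'$. Choose $l\in X'$ with $\|u_l\|^2\ge1/N$. By interpolation, choose:

- $g_0\in\mathcal P_{L'}$ that vanishes at every $x_j$, $j\in X'$, with gradient $u_l$ at $x_l$ and gradient zero at the others;
- $g_1\in(\mathcal P_{L'})^d$ with $g_1(y_i)=(y_i-x_l)/\|y_i-x_l\|^2$ for $i\in B'$.

Put
$$g(\xi)=1-\langle\xi-x_l,g_1(\xi)\rangle,\qquad f=g^2g_0 .$$
Then $g(x_l)=1$, and $g(y_i)=0$ for $i\in B'$. Also $\deg f\le3L'+2\le L$ and $\|f\|\le N^C\rho^{-5}$.

The gradient of $f$ equals $u_l$ at $x_l$. It vanishes at the other $x_j$ with $j\in X'$, and at every $y_i$ with $i\in B'$. For $i\in I\setminus B$ we have $\|v_i(u)\|\le\tau^{1/5}$. Pairing the vector in (5) with $f$ therefore gives
$$\frac1N\le\|u_l\|^2\le\tau\|f\|+\sum_{i\in I\setminus B}\|v_i(u)\|\,\|\nabla f(y_i)\|\le N^C\rho^{-5}\tau^{1/5}.$$
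This is false for large $N$. ∎
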